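\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\begin{document}

\begin{center}
{\Large\bf On the linearization principle for stochastic differential equations driven by G-Brownian motion, and its failure for $C^1$ coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We study multidimensional equations driven by G-Brownian motion whose coefficients are globally Lipschitz and have a constant linear part at the origin. Suppose that the Lipschitz constant of the remainder on the ball of radius $\varrho$ is $O(|\log\varrho|^{-\alpha})$ for every $\alpha$. We prove that the equation is quasi surely exponentially stable if and only if the upper Lyapunov exponent $\Lambda$ of the linear part is negative and every solution quasi surely comes arbitrarily close to the origin. A local G-Lyapunov function then exists, and the best decay rate is $-\Lambda$. If $\Lambda>0$, the origin is unstable under some prior. No irreducibility or hypoellipticity is assumed. Finally, we show that no fixed $\alpha$ suffices. For each $\alpha$ we give an autonomous $C^1$ equation in $\R^4$ which satisfies the bound for this $\alpha$, has $\Lambda>0$, and is both stable in capacity and quasi surely exponentially stable. In particular, Lyapunov's theorem on instability in the first approximation is false for classical It\^o equations with $C^1$ coefficients, even when their derivatives are Dini continuous.

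\section{Introduction}

When the volatility of a noise is known only to lie in a given set, a system should be called stable only if it is stable in every admissible scenario. Peng's G-Brownian motion \cite{Peng}, together with the representation of G-expectation by a family of priors \cite{DHP}, gives this requirement a precise form, namely quasi sure (q.s.) stability of an equation driven by G-Brownian motion (G-SDE).

Zhang and Chen \cite{ZC} studied the exponential stability of such equations. Fei and Fei \cite{FF} obtained criteria for q.s.\ exponential stability and instability of scalar equations, the basic one being the existence of a G-Lyapunov function with $|x|^p\le V$ and $\cL V\le-\lambda V$. Moment criteria were given by Li, Lin and Lin \cite{LLL}, and invariance principles by Peng, Zhou, Lin and Mao \cite{PZLM}. These Lyapunov conditions are sufficient. Their necessity is a delicate matter, because the stability proved in \cite{FF} only bounds $\limsup t^{-1}\log|X(t)|$. It gives no uniformity in the initial value or in the prior. Does so weak a property force the linearization to be stable, and a G-Lyapunov function to exist near the origin?

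For ordinary differential equations, one eigenvalue with positive real part makes an equilibrium unstable as soon as the remainder is $o(|x|)$. For It\^o equations, Khasminskii \cite[Chapter 7]{Kh} proved stability in the first approximation. He proved instability when \emph{all} nonzero solutions of the linear equation tend to infinity. He also showed that one growing direction is not enough if the remainder is merely bounded by a small multiple of $|x|$. This leaves the case of one growing direction and a remainder of higher order. For autonomous equations with H\"older or smoother derivatives and a single probability measure, one has the invariant manifold theorems of Carverhill \cite{Ca} and Mohammed and Scheutzow \cite{MS}. These rest on stationarity, which is lost under a general prior or a time-dependent remainder. The instability theorem of Chemnitz and Engel \cite{CE} for stochastic gradient descent uses strong irreducibility. In the negative direction, the sign of an exponent can mislead for time-dependent linear parts \cite{CLZ}, and for random maps when integrability fails \cite{SV}. Pesin's stable manifold theorem fails for $C^1$ diffeomorphisms \cite{Pu,BCS}.

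In this paper we find the regularity, on the logarithmic scale, at which the linearization principle holds for G-SDEs with globally Lipschitz coefficients and a constant linear part. Let $\Lambda$ be the upper Lyapunov exponent of the linear part.
\begin{itemize}
\item Suppose the remainder has Lipschitz constant $O(|\log\varrho|^{-\alpha})$ on the ball of radius $\varrho$, for every $\alpha$. Then q.s.\ exponential stability forces $\Lambda<0$ and the existence of a local G-Lyapunov function. Conversely, each of these implies it when all solutions q.s.\ come arbitrarily close to $0$. The best rate is $-\Lambda$ (Theorem \ref{stab}).
\item If $\Lambda>0$, every remainder of size $O(|x|\,|\log|x||^{-\alpha_0})$ leaves the origin unstable under some prior, where $\alpha_0$ depends only on the linear part and on $G$ (Theorem \ref{unst}). This covers all remainders $O(|x|^{1+\varepsilon})$.
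\item For each fixed $\alpha$ there is an autonomous $C^1$ equation in $\R^4$ which obeys these bounds for that $\alpha$ and has $\Lambda>0$, yet is stable and has only exponentially decaying solutions (Theorem \ref{counter}). Its noise is linear and its linear part is diagonal.
\end{itemize}
As far as we know, the last result and the logarithmic threshold are new for classical Brownian motion as well. To handle ambiguity we show that $\Lambda$ is approached by priors with independent, identically distributed blocks. This is an analogue of the Berger--Wang formula \cite{BW}.

Section 2 collects the tools. Section 3 contains the stability theorem, the instability theorem and the example. Section 4 concludes.

\section{Preliminaries}

Let $B$ be the canonical process on $\Omega=C_0(\R_+;\R^d)$, with filtration $(\cF_t)$. Let $\Sigma$ be a nonempty compact convex set of positive definite $d\times d$ matrices, and put $G(M)=\frac12\max_{\gamma\in\Sigma}\operatorname{tr}(\gamma M)$.

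\begin{definition}
A \emph{prior} is a law under which $B$ is a martingale and $d\langle B\rangle_t=\gamma_t\,dt$ with $\gamma_t\in\Sigma$. The set of priors is $\cP$. We put $\hE=\sup_{P\in\cP}E_P$ and $\hat C=\sup_{P\in\cP}P$. A property holds \emph{q.s.}\ if it holds $P$-a.s.\ for all $P\in\cP$. A prior is \emph{periodic}, with integer period $T$, if the paths $(B_{kT+t}-B_{kT})_{0\le t\le T}$, $k\ge0$, are independent and identically distributed (i.i.d.).
\end{definition}

The set $\cP$ is convex and weakly compact, and $B$ is a G-Brownian motion under $\hE$ \cite{DHP,DNS}. Mixtures and concatenations of priors are priors, and so are the conditional laws of future increments. We write $P_\gamma$ for the Wiener law with covariance $\gamma\in\Sigma$. If $\Sigma$ is a singleton, we are in the classical setting.

Let $(Z^a)$ be the finite list of processes $t$, $\langle B^i,B^j\rangle_t$, $B^i_t$. Under each prior, a G-SDE is an ordinary stochastic equation driven by these semimartingales. Consider the linear equation with constant $n\times n$ matrices
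\begin{equation}\label{lin}
d\Phi_t=\sum_aA_a\Phi_t\,dZ^a_t=A(\gamma_t)\Phi_t\,dt+\sum_{i=1}^dA_i\Phi_t\,dB^i_t,\qquad\Phi_0=I,
\end{equation}
where $A(\gamma)=A_0+\sum_{i,j}\gamma_{ij}A_{ij}$. The Burkholder and Gronwall inequalities give
\begin{equation}\label{mom}
\hE\sup_{s\le t}\big(\|\Phi_s\|^q+\|\Phi_s^{-1}\|^q\big)\le C_qe^{C_qt},\qquad q>0 .
\end{equation}
By conditioning, $\hE\log\|\Phi_T\|$ is subadditive in $T$ and $\hE\|\Phi_T\|^p$ is submultiplicative. Constants $C$ may change from line to line.

\begin{definition}
The \emph{upper Lyapunov exponent} of \eqref{lin} is the real number
\[
\Lambda=\lim_{T\to\infty}\frac1T\,\hE\log\|\Phi_T\|=\inf_{T\ge1}\frac1T\,\hE\log\|\Phi_T\|\qquad(T\in\mathbb N).
\]
For a prior $P$ of period $T$ we put $\chi(P)=\lim_k(kT)^{-1}E_P\log\|\Phi_{kT}\|$. Clearly $\chi(P)\le\Lambda$.
\end{definition}

\begin{lemma}\label{small}
If a family of random variables satisfies $\sup E\zeta<0$ and $\sup Ee^{2|\zeta|}<\infty$, then $\sup Ee^{p\zeta}<1$ for all small $p>0$. In particular, if $\mu>\Lambda$ and $T$ is a large integer, then $\hE\|\Phi_T\|^p<e^{p\mu T}$ for all small $p>0$.
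\end{lemma}

\begin{proof}
For $0<p\le1$ we have $e^{p\zeta}\le1+p\zeta+p^2e^{2|\zeta|}$. For the second claim take $\zeta=\log\|\Phi_T\|-\mu T$ under all priors and use \eqref{mom}.
\end{proof}

We need two known facts on products of random matrices.

\begin{proposition}\label{FK}
Let $M_1,M_2,\dots$ be i.i.d.\ in $GL_n(\R)$ with $E\log^+\|M_1^{\pm1}\|<\infty$. Put $\Pi_k=M_k\cdots M_1$ and $\chi=\lim k^{-1}E\log\|\Pi_k\|$.

{\rm(i)} If no finite union of proper nonzero subspaces is a.s.\ invariant under $M_1$, then every stationary measure on projective space gives mass zero to every hyperplane.

{\rm(ii)} There is an a.s.\ invariant subspace $\cE\ne\R^n$, possibly $\{0\}$, such that $\lim k^{-1}E\log\|\Pi_k|_\cE\|<\chi$ and $k^{-1}E\log|\pi\Pi_kv|\to\chi$ uniformly over unit vectors $v\in\cE^\perp$. Here $\pi$ is the orthogonal projection onto $\cE^\perp$.
\end{proposition}

Part (i) is Furstenberg's lemma \cite[Chapter III]{BL}. Part (ii) is contained in Furstenberg and Kifer \cite[Section 3]{FKi}, with $\cE$ the largest invariant subspace whose exponent is less than $\chi$. Indeed, the exponent of a block triangular product is the largest exponent of its diagonal blocks. So $\R^n/\cE$ has no nonzero invariant subspace of exponent less than $\chi$, and all stationary measures on its projective space have mean growth $\chi$. Uniform convergence follows by taking limits of Ces\`aro averages.

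The next lemma is a version of a known property of Lipschitz equations; compare \cite{BH}.

\begin{lemma}\label{ac}
Let $X^x$ solve $dX=\sum_aF_a(X,t)\,dZ^a$, $X_0=x$, where the $F_a$ are continuous and are Lipschitz in $x$ uniformly in $t$. Let $P\in\cP$, $t\ge0$, and let $K\subset\R^n$ be a Borel set of Lebesgue measure zero. Then $P(X^x_t\in K)=0$ for almost every $x$.
\end{lemma}

\begin{proof}
First replace the $F_a$ by their mollifications in $x$. Then $x\mapsto X_t^x$ is a.s.\ a diffeomorphism \cite[Theorem 4.6.5]{Ku}. By It\^o's formula $E_P|\log\det DX_t^x|\le C_t$, where $C_t$ depends on the coefficients only through their Lipschitz constants. Let $D$ be a ball, $O$ an open set and $L>0$. Changing variables on the set where the determinant is at least $e^{-L}$, we get
\[
\int_DP(X_t^x\in O)\,dx\le e^L|O|+C_t|D|/L .
\]
The solutions of the mollified equations converge in probability, and $O$ is open. By Fatou's lemma the inequality holds for the original equation. Now take $O\supset K$, let $|O|\to0$, and then let $L\to\infty$.
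\end{proof}

\section{Stability and instability in the first approximation for G-SDEs}

We consider the following G-SDE in $\R^n$:
\begin{equation}\label{eq}
dX=f(X,t)\,dt+\sum_{i,j}h_{ij}(X,t)\,d\langle B^i,B^j\rangle+\sum_ig_i(X,t)\,dB^i=\sum_a\big(A_aX+r_a(X,t)\big)\,dZ^a .
\end{equation}
Throughout, the coefficients are deterministic, continuous, globally Lipschitz in $x$ uniformly in $t$, and zero at $x=0$. The solution with $X_0=x$ is denoted by $X^x$. If $x\neq0$ it never reaches $0$, because $\log|X^x|$ has bounded drift and diffusion coefficients.

\begin{definition}
Equation \eqref{eq} is \emph{q.s.\ exponentially stable with rate} $\mu>0$ if, for every $x\in\R^n$,
\[
\limsup_{t\to\infty}\frac1t\log|X^x_t|\le-\mu\quad\text{q.s.}
\]
It is \emph{stable in capacity} if $\lim_{x\to0}\hat C(\sup_{t\geq0}|X_t^x|\ge\varrho)=0$ for every $\varrho>0$.
\end{definition}

The first notion is that of \cite[(3.2)]{FF}. For a $C^2$ function $V$ put
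\[
\cL V=\langle DV,f\rangle+G\Big(\big(\langle DV,h_{ij}+h_{ji}\rangle+\langle D^2V\,g_i,g_j\rangle\big)_{i,j}\Big).
\]
This is the maximum over $\gamma\in\Sigma$ of the generators of \eqref{eq} under $P_\gamma$. For $\alpha>0$ we use two hypotheses, each required for some constant $K$ and all $a$ and $t$:
\begin{itemize}
\item[$(\mathrm R_\alpha)$] $|r_a(x,t)|\le K|x|\,\big|\log|x|\big|^{-\alpha}$ for $0<|x|\le1/2$;
\item[$(\mathrm L_\alpha)$] $|r_a(x,t)-r_a(x',t)|\le K|\log\varrho|^{-\alpha}|x-x'|$ for $|x|,|x'|\le\varrho\le1/2$.
\end{itemize}
The second implies the first. Both hold for every $\alpha$ if the coefficients have H\"older continuous derivatives near $0$, uniformly in $t$, and these derivatives equal $A_a$ at $0$.

We first show that periodic priors determine $\Lambda$.

\begin{proposition}\label{per}
$\Lambda=\sup\{\chi(P):P\in\cP\text{ is periodic}\}$.
\end{proposition}

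\begin{proof}
\emph{Step 1: reduction to an irreducible equation.} Take a maximal flag of subspaces invariant under $A_1,\dots,A_d$ and all $A(\gamma)$, $\gamma\in\Sigma$. In an adapted orthonormal basis $\Phi$ is block triangular. Its diagonal blocks $\Phi^j$ solve equations of the form \eqref{lin} with no proper nonzero invariant subspace. Let $\Lambda_j$ be their upper exponents, and let $\mu>\max_j\Lambda_j$. By Lemma \ref{small} there are $T$ and $p\le1$ with $\hE\|\Phi^j_{kT}\|^p\le e^{p\mu kT}$ for all $j,k$.

For any $\varepsilon>0$, a suitable block scalar matrix $D$ gives $\|D\Phi D^{-1}\|\le\max_j\|\Phi^j\|+\varepsilon\|\Phi\|$. Given $k$, we can therefore choose $D$ so that $\hE\|D\Phi_{kT}D^{-1}\|^p\le(n+1)e^{p\mu kT}$. Conjugation does not change $\Lambda$. So Jensen's inequality gives $\Lambda\le\mu+\log(n+1)/(pkT)$, and hence $\Lambda\le\max_j\Lambda_j$. Since $\|\Phi^j\|\le\|\Phi\|$, it suffices to treat one block. We assume from now on that the equation is irreducible.

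\emph{Step 2: randomizing the direction.} Draw $\tau$ uniformly from $[0,1]$ and, independently, $\gamma$ from a law with support $\Sigma$. Let $\nu$ be the resulting law of $\Phi_\tau$ under $P_\gamma$. We check the hypothesis of Proposition \ref{FK}(i) for $\nu$.

Suppose that a finite union of proper nonzero subspaces is $\nu$-a.s.\ invariant, and let $W$ be a maximal member of it. For almost every $\gamma$, $P_\gamma$-a.s., the continuous path $t\mapsto\Phi_tW$ lies in a fixed finite set of subspaces for almost every $t\le1$. It is therefore constant. For $v\in W$ and $u\perp W$, the It\^o process $\langle u,\Phi_tv\rangle$ then vanishes on $[0,1]$, and so do its coefficients at $t=0$. Thus $W$ is invariant under $A_1,\dots,A_d$ and under $A(\gamma)$ for a dense set of $\gamma$. This contradicts irreducibility.

Put $\nu_m=m^{-1}\sum_{k=1}^m\nu^{*k}$. For every $\varepsilon>0$ there is an $m$ such that
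\begin{equation}\label{hyp}
\nu_m\{\Xi:|\langle u,\Xi v\rangle|\le|\Xi v|/m\}\le\varepsilon\quad\text{for all unit vectors }u,v .
\end{equation}
Otherwise take $u_m,v_m$ violating \eqref{hyp}. Along a subsequence $u_m\to u$, and the law of the direction of $\Xi v_m$ under $\nu_m$ converges to a stationary measure. This measure gives mass at least $\varepsilon$ to $u^\perp$, contrary to Proposition \ref{FK}(i).

\emph{Step 3: the periodic prior.} For an integer $N\geq1$ choose $Q\in\cP$ with $E_Q\log\|\Phi_N\|\ge\Lambda N-1$. Define a prior on $[0,N+m]$ as follows. Draw $k$ uniformly from $\{1,\dots,m\}$, and draw $k$ independent pairs $(\tau_i,\gamma_i)$ as in Step 2. Run $P_{\gamma_i}$ for time $\tau_i$, for $i=1,\dots,k$. Then run an independent copy of $Q$ for time $N$, and fill the remaining time with a fixed $P_\gamma$.

Under this prior $\Phi_{N+m}=\Xi'M\Xi$. Here $\Xi$ has law $\nu_m$, and $M$ is independent of $\Xi$ and is distributed as $\Phi_N$ under $Q$. For a unit vector $z$ we have both $|Mz|\ge\|M^{-1}\|^{-1}$ and $|Mz|\ge\|M\|\,|\langle u,z\rangle|$, where $u$ is a top right singular vector of $M$. By \eqref{hyp} and \eqref{mom}, every unit vector $v$ satisfies
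\[
E\log|\Phi_{N+m}v|\ge E\log\|M\|-\varepsilon E\log\big(\|M\|\|M^{-1}\|\big)-C_m\ge(\Lambda-C\varepsilon)N-C_m-1 ,
\]
with $C$ independent of $\varepsilon,m,N$, and $C_m$ independent of $N$. Repeat this block independently. As the bound is uniform in $v$, the resulting prior has $\chi(P)\ge((\Lambda-C\varepsilon)N-C_m-1)/(N+m)$. Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The next lemma says that an adapted perturbation of relative size $\varepsilon$ destroys growth with probability only $O(\varepsilon^p)$ per period. For unperturbed products, the drift inequality behind \eqref{c2} is known; see for example \cite[Lemma 2.4]{Ba}.

\begin{lemma}\label{cone}
Let $\lambda<\Lambda$. There are a prior $P$ with period $T$, a subspace $\cE\ne\R^n$, and constants $p,\rho\in(0,1)$ and $C$ with the following property. Let $\pi$ be the orthogonal projection onto $\cE^\perp$, and $w(x)=|x|/|\pi x|$. Let $N\ge0$ be an integer, and suppose that
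\[
dY=\sum_a\big(A_aY+u_a(t)\big)\,dZ^a\quad(t\ge NT),\qquad Y(NT)=y\in\R^n\setminus\cE .
\]
Here the $u_a$ are progressively measurable and $|u_a(t)|\le\varepsilon_k|Y(t)|$ on $[(N+k)T,(N+k+1)T)$, with constants $\varepsilon_k\le1$. Write $Y_k=Y((N+k)T)$. Then there are events $\Omega=D_0\supset D_1\supset\cdots$ such that $Y_k\notin\cE$ on $D_k$ and
\begin{align}
P(D_k\setminus D_{k+1})&\le C\varepsilon_k^p\,w(y)^p,\label{c1}\\
E_P[w(Y_k)^p;D_k]&\le\rho^kw(y)^p+C,\label{c2}\\
E_P[|Y_k|^{-p};D_k]&\le\rho^ke^{-p\lambda kT}|\pi y|^{-p}.\label{c3}
\end{align}
\end{lemma}

\begin{proof}
Take a periodic $P$ with $\chi(P)>\lambda$, and take $\cE$ from Proposition \ref{FK}(ii). Replace the period by a large multiple $T$ of itself, and put $M=\Phi_T$. Then the logarithms of
\begin{equation}\label{ratios}
e^{\lambda T}/|\pi Mv|\qquad\text{and}\qquad\|M|_\cE\|/|\pi Mv|
\end{equation}
have negative means, uniformly over unit vectors $v\in\cE^\perp$. If $\cE=\{0\}$, the second ratio is zero and needs no attention. Invariance of $\cE$ gives $\pi M=\pi M\pi$ and $|\pi Mv|\ge\|M^{-1}\|^{-1}$. By \eqref{mom} and Lemma \ref{small}, there are $p,\rho_0\in(0,1)$ such that both ratios have $p$-th moment at most $\rho_0$. Fix $\eta\in(0,1)$ with $\rho:=\rho_0\big(\frac{1+\eta}{1-\eta}\big)^p<1$.

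Let $M_k=\Phi_{(N+k+1)T}\Phi_{(N+k)T}^{-1}$. This is a copy of $M$ independent of $\cF_{(N+k)T}$. Put $\xi_k=Y_{k+1}-M_kY_k$. Gronwall's inequality gives $E_P[|\xi_k|^2\mid\cF_{(N+k)T}]\le C\varepsilon_k^2|Y_k|^2$. Define
\[
D_{k+1}=D_k\cap\{|\xi_k|\le\eta|\pi M_kY_k|\}.
\]
On $D_{k+1}$, with $v=\pi Y_k/|\pi Y_k|$, we have
\[
|\pi Y_{k+1}|\ge(1-\eta)|\pi M_kv|\,|\pi Y_k|,\qquad
w(Y_{k+1})\le\frac{1+\eta}{1-\eta}\cdot\frac{\|M_k|_\cE\|\,w(Y_k)+\|M_k\|}{|\pi M_kv|}.
\]
Raise these inequalities to the powers $-p$ and $p$ respectively, take conditional expectations, and iterate. The moment bounds for \eqref{ratios} yield \eqref{c3} and \eqref{c2}.

On $D_k\setminus D_{k+1}$ we have $|\xi_k|\,\|M_k^{-1}\|>\eta|\pi Y_k|$. By the Markov and Cauchy--Schwarz inequalities, the conditional probability of this event is at most $\min\{1,C\varepsilon_kw(Y_k)\}\le C\varepsilon_k^pw(Y_k)^p$. Now \eqref{c1} follows from \eqref{c2} and $w\ge1$.
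\end{proof}

A solution may leave a neighborhood of $0$ and return along a slow direction. To bound its asymptotic decay, we therefore apply Lemma \ref{cone} to the difference of two solutions.

\begin{theorem}\label{nofast}
Let $\lambda<\min\{\Lambda,0\}$. There are a periodic prior $P$ and a number $\alpha_0$, depending only on $\lambda$, $\Sigma$ and the $A_a$, such that under $(\mathrm L_{\alpha_0})$, for Lebesgue almost every $x$,
\[
\limsup_{t\to\infty}\frac1t\log|X_t^x|\ge\lambda\quad P\text{-a.s.}
\]
\end{theorem}

\begin{proof}
Take $P,T,\cE,p$ from Lemma \ref{cone}, and put $\alpha_0=2/p$. Let $X^{N,z}$ be the solution starting from $z$ at time $NT$. Set
\[
q_N(z)=P\big(|X^{N,z}_t|\le e^{\lambda t}\text{ for all }t\ge NT\big),\qquad K_N=\{z:q_N(z)\ge3/4\}.
\]
The function $q_N$ is upper semicontinuous, so $K_N$ is closed. We claim that, for all large $N$, each translate of $\cE^\perp$ meets $K_N$ in at most one point.

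Suppose that $z\ne z'$ lie in $K_N$ and $z-z'\in\cE^\perp$. Let $\tau$ be the infimum of the times $t\geq NT$ at which $|X^{N,z}_t|$ or $|X^{N,z'}_t|$ exceeds $e^{\lambda t}$. Then $P(\tau=\infty)\ge1/2$. Let $Y=X^{N,z}-X^{N,z'}$ up to time $\tau$, and let $Y$ follow the linear equation afterwards. For large $N$, Lemma \ref{cone} applies with $w(y)=1$ and $\varepsilon_k=K(|\lambda|(N+k)T)^{-\alpha_0}$. By \eqref{c1}, the event $D_\infty=\bigcap_kD_k$ has probability at least $1-C/N$, which exceeds $1/2$ for large $N$. Summing \eqref{c3} shows that $e^{-\lambda kT}|Y_k|\to\infty$ a.s.\ on $D_\infty$. But this sequence is bounded on $\{\tau=\infty\}$. This contradiction proves the claim.

By Fubini's theorem, $K_N$ is a null set for all large $N$. By Lemma \ref{ac}, for almost every $x$ we have $q_N(X^x_{NT})<3/4$ a.s.\ for all these $N$. Let $\Omega_j=\{|X_t^x|\le e^{\lambda t}\text{ for all }t\ge jT\}$. Since $P$ is periodic,
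\[
P(\Omega_j\mid\cF_{NT})\le q_N(X^x_{NT})<3/4\qquad\text{for all large }N\ge j .
\]
The left side converges a.s.\ to $1_{\Omega_j}$. Hence $P(\Omega_j)=0$ for every $j$, and the theorem follows.
\end{proof}

Next we construct G-Lyapunov functions. We combine Khasminskii's integral formula \cite[Chapter 5]{Kh} with Krylov's device of shaking the coefficients \cite{Kr}.

\begin{proposition}\label{lyap}
Suppose that $r_a(x,t)=o(|x|)$ as $x\to0$, uniformly in $t$. For each $\lambda>\Lambda$ there are $p,\varrho,C>0$ and $V\in C^\infty(\R^n\setminus\{0\})$ such that $|x|^p\le V(x)\le C|x|^p$, and $\cL V\le p\lambda V$ for $0<|x|<\varrho$ and $t\ge0$.
\end{proposition}

\begin{proof}
Fix $\Lambda<\mu<\lambda'<\lambda$, and choose $T$ and $p<1$ with $\hE\|\Phi_T\|^p<e^{p\mu T}$. Call $(P,\Psi)$ admissible if $P\in\cP$ and $\Psi$ solves \eqref{lin} with the $A_a$ replaced by progressively measurable matrices within distance $\varepsilon$ of them. Then $E_P\|\Psi_T-\Phi_T\|^2\le C\varepsilon^2$. Fix $\varepsilon$ so small that $E_P\|\Psi_T\|^p\le e^{p\mu T}$ for all admissible pairs. By conditioning, $E_P\|\Psi_t\|^p\le Ce^{p\mu t}$ for all $t$. Put
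\[
U(x)=\sup_{(P,\Psi)}E_P\int_0^\infty e^{-p\lambda't}|\Psi_tx|^p\,dt .
\]
The functions under the supremum are uniformly $p$-H\"older and $p$-homogeneous. Hence $U$ is continuous, $p$-homogeneous and positive away from $0$.

If $J$ is close to $I$, then $(P_\gamma,J\Phi J^{-1})$ is admissible. Use this pair up to time $s$. Continue with a nearly optimal pair for the point $J\Phi_sx$, which by equicontinuity can be chosen measurably from a countable family. This gives
\[
U(Jx)\ge e^{-p\lambda's}E_{P_\gamma}U(J\Phi_sx).
\]
Let $V(x)=\int U(Jx)\varphi(J)\,dJ$, where $dJ$ is Haar measure on $GL_n(\R)$ and $\varphi\ge0$ is a nonzero smooth function supported near $I$. The identity $V(Me_1)=\int U(Je_1)\varphi(JM^{-1})\,dJ$ shows that $V$ is smooth away from $0$. It is $p$-homogeneous, and we normalize it so that $V\ge|x|^p$.

We have $E_{P_\gamma}V(\Phi_sx)\le e^{p\lambda's}V(x)$. Differentiating at $s=0$ and maximizing over $\gamma$ gives $\cL V\le p\lambda'V$ when all $r_a=0$. By homogeneity the remainders change $\cL V$ by $o(|x|^p)$, which is at most $p(\lambda-\lambda')V$ near $0$.
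\end{proof}

We can now characterize quasi sure exponential stability.

\begin{theorem}\label{stab}
Assume $(\mathrm L_\alpha)$ for every $\alpha>0$. The following are equivalent.

{\rm(i)} Equation \eqref{eq} is q.s.\ exponentially stable.

{\rm(ii)} $\Lambda<0$, and $\inf_{t\geq0}|X_t^x|=0$ q.s.\ for every $x$.

{\rm(iii)} $\inf_{t\geq0}|X_t^x|=0$ q.s.\ for every $x$, and there are $p,\mu,\varrho,C>0$ and a $C^2$ function $V$ on $\{0<|x|<\varrho\}$ such that, for all $t\ge0$,
\begin{equation}\label{V}
|x|^p\le V(x)\le C|x|^p,\qquad\cL V\le-p\mu V .
\end{equation}
When these hold, the equation is q.s.\ exponentially stable with rate $-\Lambda$ and with no larger rate.
\end{theorem}

\begin{proof}
Suppose that (i) holds with rate $\mu$. If $\Lambda>-\mu$, then Theorem \ref{nofast} with $-\mu<\lambda<\min\{\Lambda,0\}$ gives a contradiction. Thus $\Lambda\le-\mu$. This proves (ii) and the upper bound for the rate.

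If (ii) holds, Proposition \ref{lyap} gives (iii) for every $\mu\in(0,-\Lambda)$.

Assume (iii), and fix $P\in\cP$, $x\ne0$ and $0<\varepsilon<\varrho/2$. The first time $\tau$ at which $|X^x|\le\varepsilon$ is a.s.\ finite. For $t\geq\tau$, the process $e^{p\mu(t-\tau)}V(X^x_t)$, stopped when $|X^x|$ reaches $\varrho/2$, is a nonnegative supermartingale. With probability at least $1-C(2\varepsilon/\varrho)^p$ it is never stopped and stays bounded. On this event $\limsup t^{-1}\log|X_t^x|\le-\mu$. Letting $\varepsilon\to0$ gives (i) with rate $\mu$. Finally, letting $\mu\uparrow-\Lambda$ gives the rate $-\Lambda$.
\end{proof}

For instability, a bound on the size of the remainder is enough.

\begin{theorem}\label{unst}
Let $\Lambda>0$. There are a periodic prior $P$, a subspace $\cE\ne\R^n$ and a number $\alpha_0$, depending only on $\Sigma$ and the $A_a$, with the following property. Under $(\mathrm R_{\alpha_0})$ there is a constant $C$ such that, for all small $\varrho>0$ and all $v\notin\cE$,
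\[
\liminf_{s\downarrow0}P\Big(\sup_{t\ge0}|X^{sv}_t|\ge\varrho\Big)\ge1-\frac C{|\log\varrho|}.
\]
In particular, \eqref{eq} is not stable in capacity.
\end{theorem}

\begin{proof}
Apply Lemma \ref{cone} with $\lambda=0$, and put $\alpha_0=5/p$. Call $\ell(x)=-\log|x|$ the level of $x$, and call $x$ transversal if $w(x)^p\le\ell(x)^2$. For $v\notin\cE$, the point $sv$ is transversal for all small $s$.

Start at a time $NT$ from a transversal point $x$ of large level $\ell$, and let $m=\lceil\sqrt\ell\,\rceil$. We claim that, with probability at least $1-C\ell^{-2}$, the solution at time $(N+m)T$ is transversal and has level in $[\ell/2,\ell-1]$.

Let $\tau$ be the first time at which $|X|=e^{-\ell/2}$. The second moment estimate gives $P(\tau\le(N+m)T)\le Ce^{Cm-\ell}$. Let $Y=X$ up to $\tau$, and let $Y$ follow the linear equation afterwards. Lemma \ref{cone} applies with $\varepsilon_k=K(\ell/2)^{-\alpha_0}$. It gives
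\begin{gather*}
P(D_m^c)\le Cm\ell^{-3},\qquad P\big(D_m,\ w(Y_m)^p>\ell^2/4\big)\le4\rho^m+C\ell^{-2},\\
P\big(D_m,\ |Y_m|<e|x|\big)\le e^p\rho^m\ell^2 .
\end{gather*}
All four probabilities are $O(\ell^{-2})$, uniformly in $N$. This proves the claim.

Let $L=|\log\varrho|$. Repeat this step until it fails or the level is at most $L$. We may do so because, under $P$, the solution has the Markov property at stopping times with values in $T\mathbb N$. The starting levels of the steps exceed $L$ and decrease by at least $1$ each time. So the procedure ends, and the probability that some step fails is at most $C\sum_{j\ge0}(L+j)^{-2}\le C'/L$.
\end{proof}

Unlike \cite[Theorem 3.8]{FF}, this theorem gives instability under one prior. No more can follow from $\Lambda>0$, since other priors may stabilize even the linear equation.

We finally show that Theorems \ref{nofast}, \ref{stab} and \ref{unst} become false if the exponent $\alpha$ is fixed in advance.

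\begin{example}
Fix $\alpha>0$. In $\R^4$ let
\[
H=\operatorname{diag}(0,-1,-2,-3),\qquad\sigma=3(\alpha+1),\qquad\delta(\varrho)=\delta_0\big(\log(e+1/\varrho)\big)^{-\alpha},
\]
where $\delta_0>0$. Let $R(0)=0$ and, with $b_+=\max\{b,0\}$,
\[
R(x)=\frac{x_1^2}{|x|^2}\,\big(0,\ x_1,\ 2x_2,\ 3x_3\big)-\frac{x_4}{|x|^4}\,\big(3(x_3x_4)_+^2,\ 2x_3x_4^3,\ x_4^4,\ 0\big).
\]
Consider the autonomous equation
\begin{equation}\label{ex}
dX=\Big[\Big(\tfrac1{10}I+H+\tfrac12\sigma^2H^2\Big)X+\delta(|X|)R(X)\Big]d\langle B^1\rangle+\sigma HX\,dB^1 .
\end{equation}
We have $R(cx)=cR(x)$ for all real $c$, and $DR$ is locally Lipschitz away from $0$. Also $0\le\varrho\delta'(\varrho)\le\alpha\delta(\varrho)$. So the remainder $r(x)=\delta(|x|)R(x)$ satisfies $\|Dr(x)\|\le C\delta(|x|)$. It is therefore $C^1$ and globally Lipschitz, $Dr(0)=0$, and $(\mathrm L_\alpha)$ holds. Moreover,
\[
\|Dr(x)-Dr(x')\|\le C\big|\log|x-x'|\big|^{-\alpha}\qquad(0<|x-x'|\le1/2).
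\]
For $|x|\le2|x-x'|^{1/2}$ this follows from the bound on $Dr$. Otherwise it follows because $Dr$ has Lipschitz constant $C/|x|$ on the segment from $x$ to $x'$. For $\alpha>1$ the derivative is thus Dini continuous.

Put $\underline\gamma=\min_{\gamma\in\Sigma}\gamma_{11}>0$. The linearization of \eqref{ex} satisfies $\Phi_te_1=e^{\langle B^1\rangle_t/10}e_1$. Hence $\Lambda\ge\underline\gamma/10>0$, and the linearization grows exponentially under every prior.
\end{example}

\begin{theorem}\label{counter}
For every $\alpha>0$ there is a $\delta_0>0$ with the following property. For each $\varrho_0\ge1$ there is a q.s.\ finite random variable $C_*$ such that the solutions of \eqref{ex} satisfy
\begin{equation}\label{decay}
|X_t^x|\le C_*\,|x|^{1/10}e^{-\underline\gamma t/10}\qquad\text{for all }t\ge0\text{ and }|x|\le\varrho_0,\quad\text{q.s.}
\end{equation}
Equation \eqref{ex} is q.s.\ exponentially stable and stable in capacity, although $\Lambda>0$. It admits no function $V$ satisfying \eqref{V}.
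\end{theorem}

Small perturbations can exchange fast and slow directions during stretches of time in which the usual order of growth is reversed. This idea is familiar from linear cocycles \cite{Bo,BV}, where the perturbation may depend on the future of the noise. A coefficient of \eqref{ex} depends only on the present state. We use instead an invariant cone which leads from the fast axis into the slow subspace. The longer a solution grows, the closer its direction comes to this cone, and the longer it stays near the slow subspace after the next exchange.

\begin{proof}
Under each prior, $B^1_t=W_{\langle B^1\rangle_t}$ for a standard Brownian motion $W$, and $\langle B^1\rangle_t\ge\underline\gamma t$. By this time change, it suffices to prove \eqref{decay} when $B^1=W$ and $\underline\gamma=1$. The law of $C_*$ is then the same under all priors, so stability in capacity follows as well.

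Put $y_t=t+\sigma W_t$. Given a measurable \emph{control} $\delta_t\in[0,\delta_0]$, a \emph{trajectory} starting at time $s$ is a path
\begin{equation}\label{traj}
x_t=e^{(t-s)/10}e^{(y_t-y_s)H}\xi_t,\qquad\dot\xi_t=\delta_t\,e^{-(y_t-y_s)H}R\big(e^{(y_t-y_s)H}\xi_t\big).
\end{equation}
Its restriction to a later time interval is again a trajectory. By It\^o's formula, $X^x$ is the trajectory with $\delta_t=\delta(|X_t^x|)$. This defines the solutions pathwise, for all $x$ at once.

\emph{Step 1: the invariant cone.} Let $\psi(b)=(b_+^3,b^2,b,1)$, and put
\[
\Gamma=\{c\psi(b):b,c\in\R\}\cup\R e_1\cup\R e_2,\qquad\Gamma_-=\Gamma\cap e_1^\perp .
\]
Then $\Gamma$ is the closure of $\{c\psi(b)\}$. Direct substitution gives
\begin{gather*}
e^{yH}\psi(b)=e^{-3y}\psi(e^yb),\qquad R(\psi(b))=3b_+^7|\psi(b)|^{-2}\psi(b)-m(b)\psi'(b),\\
m(b)=|\psi(b)|^{-4}+b_+^8|\psi(b)|^{-2}.
\end{gather*}
Here we used $(0,b^3,2b^2,3b)=3b\psi(b)-b^2\psi'(b)$ for $b>0$. So a trajectory starting at a point $c\psi(b)$ has the form $c_t\psi(b_t)$, where $\beta_t=e^{-y_t}b_t$ solves
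\begin{equation}\label{beta}
\dot\beta_t=-\delta_te^{-y_t}m(e^{y_t}\beta_t).
\end{equation}
The function $\beta$ is nonincreasing, and it does not explode because $m\le1$ on $(-\infty,0]$. By continuity in the initial point, $\Gamma$ and $\Gamma_-$ are forward invariant under every control. Both sets are also invariant under all the matrices $e^{yH}$.

Since $m(b)/b^2\to1$ as $b\to+\infty$, there is an $m_0>0$ with $m(b)\ge m_0(1+b^2)$ for $b\ge0$. Suppose that $\delta_t\ge\delta_*$ on $[s,s+2\theta]$ and that
\begin{equation}\label{abs}
(m_0\delta_*)^2\int_s^{s+\theta}e^{y_t}\,dt\int_{s+\theta}^{s+2\theta}e^{-y_t}\,dt\ge1 .
\end{equation}
We claim that $x_s\in\Gamma$ then implies $x_{s+2\theta}\in\Gamma_-$. By density we may take $x_s=c\psi(b)$. If $\beta$ stayed positive on $[s,s+2\theta]$, then \eqref{beta} would give $\dot\beta\le-m_0\delta_*(e^{-y}+e^y\beta^2)$. Hence
\[
\frac1{\beta_{s+\theta}}>m_0\delta_*\int_s^{s+\theta}e^{y_t}\,dt,\qquad\beta_{s+\theta}>m_0\delta_*\int_{s+\theta}^{s+2\theta}e^{-y_t}\,dt .
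\]
The product of these inequalities contradicts \eqref{abs}.

\emph{Step 2: attraction to the cone.} Put $\Delta(x)=\operatorname{dist}(x,\Gamma)$ and $S(x)=|x|\Delta(x)$. We show that
\begin{equation}\label{S}
S(e^{yH}x)\le4e^{-y}S(x)\qquad(y\ge0).
\end{equation}
Let $|x|=1$, $D=e^{yH}$ and $\rho=e^{-y}$. Let $x'\in\Gamma$ be a nearest point to $x$. As $\Gamma$ is a union of lines, $|x'|\le1$. We have $|Dx|\le|x_1|+\rho$ and $\Delta(Dx)\le\Delta(x)$. So it is enough to prove $|x_1|\Delta(Dx)\le3\rho\Delta(x)$.

If $|x_1|\le2\Delta(x)$, this follows from $\Delta(Dx)\le|Dx-x_1e_1|\le\rho$. Otherwise $|x_1'|\ge|x_1|/2$, and the point $x''=(x_1/x_1')x'\in\Gamma$ satisfies $|x-x''|\le3\Delta(x)/|x_1|$. The first coordinate of $x-x''$ is zero, so $\Delta(Dx)\le\rho|x-x''|$. This proves \eqref{S}.

\emph{Step 3: estimates valid for all controls.} Fix $T>0$. Let $Y_j$ and $O_j$ be the increment and the oscillation of $y$ on $[jT,(j+1)T]$. Put
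\[
\zeta_j=\delta_0T\operatorname{Lip}(R)\,e^{3O_j},\qquad\kappa_j=T/10+\log2+3(-Y_j)_++\zeta_j .
\]
These are i.i.d.\ integrable sequences. We have $EY_0=T$, and $E(-Y_0)_+\to0$ as $T\to\infty$. We choose first $T$ and then $\delta_0$ so that $E\kappa_0<T/5$.

On the $j$-th block, the flow of $\xi$ in \eqref{traj} is $e^{\zeta_j}$-Lipschitz, fixes $0$, and maps each of $\Gamma$ and $\Gamma_-$ into itself. Together with \eqref{S} and the form of $H$, this gives three bounds over the block:
\begin{itemize}
\item the distance between two trajectories with the same control is multiplied by at most $e^{\kappa_j}$;
\item $S(x_t)$ is multiplied by at most $e^{2\kappa_j-Y_j}$;
\item the norm of a trajectory in $\Gamma_-$ is multiplied by at most $e^{\kappa_j-Y_j}$.
\end{itemize}
Over any part of the block, the logarithm of each multiplier is at most $2(T/10+3O_j+\zeta_j)$, which is a.s.\ $o(j)$. Let $\eta=10^{-3}$. By the strong law of large numbers there is an a.s.\ finite $M\geq0$ such that, for all $0\le s\le t$, all controls, and all trajectories $x,x'$ with that control,
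\begin{align}
|x_t-x_t'|&\le e^{(t-s)/5+\eta t+M}|x_s-x_s'|,\label{e1}\\
S(x_t)&\le e^{-3(t-s)/5+\eta t+M}S(x_s),\label{e2}\\
|x_t|&\le e^{-4(t-s)/5+\eta t+M}|x_s|\qquad\text{if }x_s\in\Gamma_- .\label{e3}
\end{align}

\emph{Step 4: the noise provides enough exchanges.} For an integer $N\ge2$ let $\theta=\log N$. The variables
\[
\frac1\theta\int_{2j\theta}^{(2j+1)\theta}(y_t-y_{t+\theta})\,dt,\qquad j=0,1,\dots,
\]
are independent and Gaussian, with mean $-\theta$ and variance $2\sigma^2\theta/3$. Call $[2j\theta,(2j+2)\theta]$ \emph{favorable} if the $j$-th variable is at least $(2\alpha+1)\theta$. The probability of this is
\[
N^{-3(\alpha+1)^2/\sigma^2+o(1)}=N^{-1/3+o(1)} .
\]
So the probability that some subinterval of $[0,N]$ of length $N/100$ contains no favorable interval is at most $N\exp(-N^{2/3+o(1)})$. This is summable in $N$.

On a favorable interval, Jensen's inequality shows that the product of the integrals in \eqref{abs} is at least $\theta^2N^{2\alpha+1}$. Since $\delta(e^{-N})\sim\delta_0N^{-\alpha}$, inequality \eqref{abs} holds there with $\delta_*=\delta(e^{-N})$ for large $N$. By Step 1 and the Borel--Cantelli lemma, the following holds a.s.\ for all large $N$:
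\begin{quote}
$(*)$ If a control is at least $\delta(e^{-N})$ on $[s,s']\subset[0,N]$, and $s'-s\ge N/100$, then $x_s\in\Gamma$ implies $x_{s'}\in\Gamma_-$.
\end{quote}

\emph{Step 5: decay.} Fix a path for which Steps 3 and 4 hold. Let $0<|x|\le\varrho_0$ and $\ell=\log^+(1/|x|)$, so that $|x|\le\varrho_0e^{-\ell}$. Write $X=X^x$ and
\[
\phi(t)=e^{(t+\ell)/10}|X_t| .
\]
We must bound $\phi$ independently of $t$ and $x$. Choose $L_0\ge100$ such that $M+\log\varrho_0\le\eta L_0$ and $(*)$ holds for $N\ge L_0$. Given $t$, put $L=t+\ell$ and $s=t-L/10$.

If $L<L_0$, then \eqref{e1} with $x'=0$ gives $\phi(t)\le\varrho_0e^{L_0+M}$. If $s<0$, then $t<\ell/9$, and \eqref{e1} gives $\phi(t)\le\varrho_0e^M$. In the remaining case we claim that
\begin{equation}\label{back}
\phi(t)\ge1\quad\Longrightarrow\quad\phi(t)<\phi(s).
\end{equation}
Granting this, look at a maximum point of $\phi$ on any interval $[0,t_1]$. It follows that $\phi\le\varrho_0e^{L_0+M}$ everywhere, which is \eqref{decay}.

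To prove \eqref{back}, note that $\eta t+M\le2\eta L$. If $\phi(t)\ge1$, then \eqref{e1} gives
\begin{equation}\label{low}
|X_u|\ge e^{-L/10-L/50-2\eta L}\ge e^{-L/8}\qquad(s\le u\le t).
\end{equation}
Since $s+\ell=9L/10$, estimate \eqref{e2} gives
\[
S(X_s)\le\varrho_0^2e^{-2\ell-3s/5+2\eta L}\le e^{-27L/50+4\eta L}\le e^{-L/2}.
\]
With \eqref{low}, this yields $\Delta(X_s)\le e^{-L/4}|X_s|$.

Let $x'$ be the trajectory which starts at time $s$ from a point of $\Gamma$ nearest to $X_s$ and uses the control $\delta(|X_u|)$. Then $|x_s'|\le|X_s|$. By \eqref{low} and $(*)$ with $N=\lceil L\rceil$, it lies in $\Gamma_-$ at time $s+L/50$. Applying \eqref{e1} before that time and \eqref{e3} after it, we get
\[
|x_t'|\le e^{L/250-16L/250+4\eta L}|X_s|\le e^{-L/20}|X_s| .
\]
By \eqref{e1} again,
\[
|X_t-x_t'|\le e^{L/50+2\eta L-L/4}|X_s|\le e^{-L/20}|X_s| .
\]
Hence $\phi(t)\le2e^{-L/20+L/100}\phi(s)<\phi(s)$. This proves \eqref{back}.

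\emph{Step 6: there is no G-Lyapunov function.} Return to \eqref{ex} under any prior $P$, and suppose that $V$ satisfies \eqref{V}. For small $s>0$ let $\tau$ be the first time at which $|X^{se_1}|=\varrho/2$. The supermartingale property gives
\[
E_P\big[|X^{se_1}_t|^p;\tau>t\big]\le Cs^pe^{-p\mu t}.
\]
As $s\downarrow0$, the process $X^{se_1}/s$ converges to $\Phi e_1$ in probability, locally uniformly in time. By Fatou's lemma, $E_P|\Phi_te_1|^p\le Ce^{-p\mu t}$ for all $t$. This contradicts $|\Phi_te_1|\ge1$.
\end{proof}

\section{Conclusion}

Consider G-SDEs with globally Lipschitz $C^1$ coefficients and a constant linear part, whose derivatives have modulus of continuity $O(\omega)$ uniformly in time. If $\omega(\varrho)=O(|\log\varrho|^{-\alpha})$ for every $\alpha$, the linearization determines the rate of quasi sure exponential stability, and a positive upper exponent rules out stability in capacity. The G-Lyapunov method of \cite{FF}, applied on a punctured neighborhood of the origin, is then complete: every q.s.\ exponentially stable equation has such a function. If $\omega(\varrho)\ge|\log\varrho|^{-\alpha}$ near $0$ for some $\alpha$, all three statements fail in dimension four, with or without ambiguity. Thus, among moduli for which $\log(1/\omega(\varrho))/\log\log(1/\varrho)$ has a limit in $[0,\infty]$ as $\varrho\to0$, these statements hold for all equations exactly when that limit is infinite.

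We have not determined the least exponent $\alpha_0$ for a given linear part, nor the least dimension of a counterexample. Example \eqref{ex} uses a $d\langle B\rangle$ term, which is an ordinary drift in the classical case. We do not know whether this term can be avoided when the volatility is truly uncertain.

\begin{thebibliography}{99}\small
\bibitem{Ba} P. G. Barrientos, Pointwise H\"older continuity of Lyapunov exponents of random matrix products, arXiv:2610.12698.
\bibitem{BW} M. A. Berger, Y. Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992), 21--27.
\bibitem{Bo} J. Bochi, Genericity of zero Lyapunov exponents, Ergodic Theory Dynam. Systems 22 (2002), 1667--1696.
\bibitem{BV} C. Bocker-Neto, M. Viana, Continuity of Lyapunov exponents for random two-dimensional matrices, Ergodic Theory Dynam. Systems 37 (2017), 1413--1442.
\bibitem{BCS} C. Bonatti, S. Crovisier, K. Shinohara, The $C^{1+\alpha}$ hypothesis in Pesin theory revisited, arXiv:1306.6391.
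\bibitem{BL} P. Bougerol, J. Lacroix, Products of Random Matrices with Applications to Schr\"odinger Operators, Birkh\"auser, 1985.
\bibitem{BH} N. Bouleau, F. Hirsch, On the derivability, with respect to the initial data, of the solution of a stochastic differential equation with Lipschitz coefficients, in: Lecture Notes in Math. 1393, Springer, 1989.
\bibitem{Ca} A. Carverhill, Flows of stochastic dynamical systems: ergodic theory, Stochastics 14 (1985), 273--317.
\bibitem{CE} D. Chemnitz, M. Engel, Characterizing dynamical stability of stochastic gradient descent in overparameterized learning, arXiv:2407.20209.
\bibitem{CLZ} X. Cheng, Z. Liu, L. Zhang, Small perturbations may change the sign of Lyapunov exponents for linear SDEs, arXiv:2208.06546.
\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, Potential Anal. 34 (2011), 139--161.
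\bibitem{DNS} Y. Dolinsky, M. Nutz, H. M. Soner, Weak approximation of G-expectations, Stochastic Process. Appl. 122 (2012), 664--675.
\bibitem{FF} W. Fei, C. Fei, On exponential stability for stochastic differential equations disturbed by G-Brownian motion, arXiv:1311.7311.
\bibitem{FKi} H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, Israel J. Math. 46 (1983), 12--32.
\bibitem{Kh} R. Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, 2012.
\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000), 1--16.
\bibitem{Ku} H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge University Press, 1990.
\bibitem{LLL} X. Li, X. Lin, Y. Lin, Lyapunov-type conditions and stochastic differential equations driven by G-Brownian motion, arXiv:1412.6169.
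\bibitem{MS} S.-E. A. Mohammed, M. K. R. Scheutzow, The stable manifold theorem for stochastic differential equations, Ann. Probab. 27 (1999), 615--652.
\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.
\bibitem{PZLM} X. Peng, S. Zhou, W. Lin, X. Mao, Invariance principles for G-Brownian-motion-driven stochastic differential equations and their applications to G-stochastic control, arXiv:2309.08366.
\bibitem{Pu} C. C. Pugh, The $C^{1+\alpha}$ hypothesis in Pesin theory, Publ. Math. IH\'ES 59 (1984), 143--161.
\bibitem{SV} M. Scheutzow, I. Vorkastner, Synchronization, Lyapunov exponents and stable manifolds for random dynamical systems, arXiv:1701.06853.
\bibitem{ZC} D. Zhang, Z. Chen, Exponential stability for stochastic differential equation driven by G-Brownian motion, Appl. Math. Lett. 25 (2012), 1906--1910.
\end{thebibliography}

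\end{document}
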